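\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{The tail index of the asynchronous stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compute how heavy the long-time fluctuations of the asynchronous stochastic gradient descent
(ASGD) are when the staleness is geometric with parameter $\mu$. Random staleness produces a
power-law tail even on problems where momentum SGD has bounded iterates. Let $h$ be the step size
times the largest curvature. As $h\to0$, the tail index is asymptotic to
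$6.476\ldots\times\log(1/\mu)/h^2$. As $\mu\to1$ with $h^2/(1-\mu)\to\theta$, it converges to a
function of $\theta$ that is given by the ground state of a planar sextic oscillator and reaches
zero at $\theta=\pi$. For quadratic losses with a common Hessian, the stationary laws are tight
below this value and the iterates escape to infinity above it. Nevertheless, for every $\mu$, a
stationary law exists for an open dense set of step sizes in $(0,\infty)$.
\end{abstract}

\section{Introduction}

We study the minimization of an empirical risk
\begin{equation}
  f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\R^d,
\end{equation}
by the asynchronous stochastic gradient descent (ASGD). In this method several processors evaluate
sample gradients at once, so each update uses a gradient taken at an outdated iterate. An, Lu and
Ying \cite{ALY} model the staleness by independent geometric random variables and derive stochastic
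modified equations (SMEs) for the iterates. They assume ergodicity and replace the noise coefficient
by a constant. For quadratic losses, the equations for ASGD and for a matched momentum SGD then have
the same Gaussian stationary law, at every step size.

Part of the noise in ASGD, however, comes from not knowing which past iterate will be read. This
part is proportional to the spread of the recent trajectory, so a large fluctuation increases the
noise that drives it. We ask what this feedback does to the stationary law. How many moments does
the law have, and at which step size is it lost?

\subsection{Related Work}

SMEs for stochastic gradient methods go back to Li, Tai and E \cite{LTE}. Mitliagkas et al.\
\cite{MZHR} showed that the expected ASGD update under geometric staleness is a momentum update.
An, Lu and Ying \cite{ALY} also derived an evolution equation for the noise covariance, and raised
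the ergodicity of the coupled system as a question. Zhu and Ying \cite{ZY} obtained sharp rates of
convergence to equilibrium for the SME with constant covariance. For the discrete algorithm, Giladi
et al.\ \cite{GNHS} studied the stability of the expected iterate. Convergence rates in expectation,
for step sizes that decrease with the delay or the number of workers, are given in
\cite{ASS,KSJ,MBEW}. None of these works describes the tail of the law of the iterates.

Power laws for linear recursions with random coefficients were established by Kesten \cite{Kesten}
and Goldie \cite{Goldie}. G\"urb\"uzbalaban et al.\ \cite{GSZ} and Hodgkinson and Mahoney \cite{HM}
used this theory to explain heavy tails in sequential SGD, and theirs are the closest results to
ours. There the random coefficient is the sampled Hessian, and the effect disappears when all
samples have the same Hessian. Recent work on heavy tails in asynchronous optimization
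\cite{Sun,WL} assumes that the gradient noise is heavy-tailed from the start. Outside optimization,
second-moment stability under randomly switching delays is characterized in \cite{SBO}. Recursions
that read a uniformly chosen past term are studied in \cite{BK,KLM}; in \cite{BK}, different moments
are observed to grow at different rates.

Several of our tools are classical. Moment growth rates are expressed as principal eigenvalues as in
Arnold \cite{Arnold}, and a fast phase is averaged out as in Khasminskii \cite{Khas}. Comparing
successive extrema is familiar from the $3/2$ stability theorem for delay equations \cite{Yorke}.
The polynomial eigenfunctions of the sextic oscillator are well known, see Turbiner \cite{Turbiner}.

\subsection{Our Contributions}

Our main results are sharp asymptotics for the tail index of ASGD in two regimes. They concern the
discrete algorithm, and no approximation of the noise is assumed. Below, $\mu$ is the parameter of
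the staleness and $h$ is the step size times the curvature.

In Section 2, we define the tail index $\alpha(h,\mu)$ and show that it is always finite. Whenever
it is positive, the iterates exceed a level $t$ with long-time probability $t^{-\alpha+o(1)}$. This
holds for a quadratic plus Lipschitz losses, in any dimension. We also show that $\alpha>0$ on an
open dense set of step sizes, so the mere existence of a stationary law has no threshold.

Section 3 treats small step sizes. We find the least total staleness needed to amplify a
fluctuation, and deduce that for fixed $\mu$
\[
  \alpha(h,\mu)\sim c_*\,\frac{\log(1/\mu)}{h^2}\quad(h\to0),\qquad
  c_*=\min_{R>1}\frac{(1+R)^2}{2\log R}=6.476\ldots
\]

In Section 4, we treat long delays, where the index is of order one. When $\mu\to1$ and
$h^2/(1-\mu)\to\theta$, the $p$-th moment is lost at
\[
  \theta=\Theta(p):=\frac{8p^2}{\mathcal E(p)^2},
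\]
where $-\mathcal E(p)$ is the lowest eigenvalue of $-\Delta+|w|^6-(2p+4)|w|^2$ on $\R^2$. For
example, $\Theta(4)=4/3$, $\Theta(2)=2$ and $\Theta(0+)=\pi$. We prove that $\theta=\pi$ is also the
threshold for tightness of the iterates. For $2<\theta<\pi$, ASGD therefore fluctuates at a distance
of order one from the minimizer, with infinite expected loss in the stationary state.

\section{Power-law tails of ASGD}

Starting from a bounded deterministic history $(x_k)_{k\le0}$, ASGD with step size $\eta>0$ is
\begin{equation}\label{ASGD}
  x_{k+1}=x_k-\eta\nabla f_{\gamma_k}(x_{k-\tau_k}),\qquad k\ge0 .
\end{equation}

\begin{assump}\label{a1}
The variables $\gamma_k,\tau_k$, $k\ge0$, are mutually independent. Each $\gamma_k$ is uniform on
$\{1,\dots,N\}$, and $\P(\tau_k=l)=\eps\mu^l$ for $l\ge0$, where $\mu\in(0,1)$ and $\eps=1-\mu$.
\end{assump}

\begin{assump}\label{a2}
We have $f_i(x)=\frac12x^TAx+\ell_i(x)$, where $A$ is symmetric positive definite and each
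$\nabla\ell_i$ is continuous and bounded. If $\Pi$ is the orthogonal projection onto an eigenspace
of $A$, there is no $x$ at which $\Pi\nabla f_i(x)=0$ for all $i$.
\end{assump}

Both assumptions are in force throughout. The first is the model of \cite{ALY}. The second allows
smooth Lipschitz losses with weight decay, $A=aI$; its last condition then says that the $f_i$ have
no common critical point. We speak of \emph{additive noise} when $\nabla f_i(x)=Ax-b_i$ with constant
vectors $b_i$. An example is $f_{1,2}(x)=(x\mp1)^2-1$ from \cite{ALY}.

For comparison, consider momentum SGD with momentum $\mu$ and step size $\eta\eps$, which is the
method matched to ASGD in \cite[Proposition 1]{ALY}. If $\eta\eps\|A\|<2(1+\mu)$, it is a stable
linear recursion with a bounded input, so its iterates stay in a deterministic bounded set.

\subsection{The tail index}

For $h>0$, define the \emph{impulse response} by
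\begin{equation}\label{G}
  G_k=0\ \ (k<0),\qquad G_0=1,\qquad G_{k+1}=G_k-hG_{k-\tau_k}.
\end{equation}
Clearly $|G_n|\le(1+h)^n$. We write $G(n,j)$ for the response at time $n$ to an impulse at time $j$.
It depends only on $\tau_j,\dots,\tau_{n-1}$ and has the law of $G_{n-j}$. Let
\[
  \mathcal C_n=\{\tau_k\le k\text{ for }0\le k<n\},\qquad c_n(p)=\E\big[|G_n|^p;\mathcal C_n\big].
\]
On $\mathcal C_n$, none of the first $n$ steps reads a negative time. If all of them read time $0$,
then $G_n=1-nh$. Hence
\begin{equation}\label{repeat}
  c_n(p)\ge\eps^n\mu^{n(n-1)/2}\,|1-nh|^p .
\end{equation}

\begin{lemma}\label{lem:Lambda}
For every $p>0$ the following limit exists and is finite:
\[
  \Lambda(p):=\lim_{n\to\infty}\frac1n\log\E|G_n|^p
  =\lim_{n\to\infty}\frac1n\log c_n(p)=\sup_{n\ge1}\frac1n\log c_n(p).
\]
\end{lemma}

\begin{proof}
If no step in $[n,n+m)$ reads a time before $n$, then $G_{n+m}=G(n+m,n)G_n$. Thus
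$c_{n+m}\ge c_nc_m$. Also $0<c_n\le(1+h)^{pn}$ for large $n$, so Fekete's lemma gives the last
equality and finiteness.

Fix $l\ge1$. Take $\tau_k=k$ for $k<l$, and either $\tau_l=0$ or $\tau_l=l$. The two responses agree
up to time $l$ and differ by $lh^2$ at time $l+1$. Continue both with the same delays
$\tau'_0,\dots,\tau'_{n-1}$. By linearity, one of them has modulus at least
$\frac12lh^2|G_n(\tau')|$ at time $n+l+1$. Therefore, with $C_l$ independent of $n$,
\[
  \E\big[|G_n|^p;\ \tau_k\le k+l+1\text{ for all }k<n\big]\le C_l\,c_{n+l+1}.
\]
Now $G_n$ is a function of the variables $\min(\tau_k,k+1)$. Given these, the event on the left has
probability at least $(1-\mu^{l+1})^n$, because the geometric law is memoryless. So
$c_n\le\E|G_n|^p\le C_l(1-\mu^{l+1})^{-n}c_{n+l+1}$. Let $n\to\infty$ and then $l\to\infty$.
\end{proof}

By H\"older's inequality, $\Lambda$ is convex and $\Lambda(p)/p$ is nondecreasing. By \eqref{repeat}
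with $nh>2$, we have $\Lambda(p)>0$ for large $p$. The \emph{tail index}
\begin{equation}
  \alpha(h,\mu)=\sup\{p>0:\Lambda(p)<0\},\qquad\sup\emptyset:=0,
\end{equation}
is therefore finite. If $\alpha>0$, then $\Lambda<0$ on $(0,\alpha)$, and convexity gives
$\Lambda>0$ on $(\alpha,\infty)$. Let $\alpha_A$ be the minimum of $\alpha(\eta a,\mu)$ over the
eigenvalues $a$ of $A$.

\begin{theorem}\label{thm:tail}
Suppose that $\alpha_A>0$, and let $0<p<\alpha_A<p'$. There is $c>0$ such that
\[
  \sup_k\E|x_k|^p<\infty,\qquad
  \liminf_{k\to\infty}\P(|x_k|\ge t)\ge c\,t^{-p'}\quad\text{for all }t\ge1.
\]
For additive noise, $x_k$ converges in law to a limit $x_\infty$ whose law does not depend on the
initial history, and $\P(|x_\infty|>t)=t^{-\alpha_A+o(1)}$ as $t\to\infty$.
\end{theorem}

The mechanism is that of \cite{Kesten}. Because the memory is unbounded and the equation is
nonlinear, we give a direct argument.

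\begin{proof}
Let $\Pi$ project onto the eigenspace of $a$, and set $h=\eta a$ and $u_k=\Pi x_k$. Superposition
gives
\begin{equation}\label{super}
\begin{aligned}
  u_n&=G(n,0)u_0+\sum_{j=1}^nG(n,j)\beta_{j-1},\\
  \beta_k&=-\eta\Pi\nabla\ell_{\gamma_k}(x_{k-\tau_k})-hu_{k-\tau_k}1_{\{\tau_k>k\}} .
\end{aligned}
\end{equation}
The $\beta_k$ are uniformly bounded and $\E|G_n|^p$ decays exponentially. The moment bound follows
from Minkowski's inequality if $p\ge1$, and from the subadditivity of $t^p$ if $p<1$.

For the lower bound, choose $a$ with $\alpha(\eta a,\mu)=\alpha_A$, and choose $m$ with $c_m(p')>1$.
The variable $|G_m|1_{\mathcal C_m}$ takes finitely many values. The product of its copies over $j$
consecutive blocks of length $m$ takes only polynomially many values in $j$, and its $p'$-th moment
is $c_m(p')^j$. For large $j$, one of these values, $R>0$, must have probability greater than
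$R^{-p'}$; in particular $R>1$. With $n=jm$, we have found an event $\mathcal A\subset\mathcal C_n$,
depending on $\tau_0,\dots,\tau_{n-1}$, such that $|G_n|=R$ on $\mathcal A$ and
$\P(\mathcal A)\ge R^{-p'}$.

When the shift of $\mathcal A$ occurs at time $k$, we have $|u_{k+n}|\ge R|u_k|-C_0$ for a constant
$C_0$. With $K=C_0/(R-1)$ this reads
\[
  |u_{k+n}|-K\ge R\,(|u_k|-K).
\]
By the moment bound, a fixed closed ball contains $x_k$ with probability at least $1/2$ for every
$k$. On that ball, $\max_i|\Pi\nabla f_i|$ is bounded away from zero. Suppose that the next $n_0$
steps all read $x_k$ and use a maximizing index $i$. This has conditional probability
$c_1(n_0)>0$, and for a fixed large $n_0$ it gives $|u_{k+n_0}|\ge K+1$. Following it with $l$
occurrences of $\mathcal A$, we obtain
\[
  \P\big(|x_{k+n_0+ln}|\ge R^l\big)\ge\tfrac12c_1R^{-p'l}\qquad\text{for all }k,l\ge0,
\]
which proves the lower bound.

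For additive noise, extend $(\gamma_k,\tau_k)$ to $k\in\mathbb Z$ and take $p\le1$. The series
$\bar u_n=\eta\sum_{j\le n}G(n,j)\Pi b_{\gamma_{j-1}}$ converge almost surely and are jointly
stationary over all eigenspaces. By \eqref{super},
\[
  \E|u_n-\bar u_n|^p\le C\sum_{j\ge n}\E|G_j|^p+C\sum_{j=1}^n\mu^j\,\E|G_{n-j}|^p\longrightarrow0 .
\]
This gives the convergence in law, and both bounds pass to the limit.
\end{proof}

\subsection{Exceptional step sizes}

One might expect that $\alpha=0$ for all sufficiently large $h$. This is false, because certain
sequences of delays cancel the impulse response exactly.

\begin{proposition}\label{prop:dense}
For every $\mu\in(0,1)$, the set $\{h:\alpha(h,\mu)>0\}$ contains an open dense subset of
$(0,\infty)$. In particular, for additive noise, ASGD converges in law for an open dense set of step
sizes $\eta\in(0,\infty)$.
\end{proposition}

\begin{proof}
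Call a delay sequence in $\mathcal C_m$ a \emph{word} of length $m$. The value of $G_m$ on a word is
a polynomial $P(h)$. The roots of these polynomials are dense in $(0,\infty)$. Indeed, if $m_1$
steps read time $0$ and then $m_2$ steps read time $j\le m_1$, we get $P(h)=1-m_1h-m_2h(1-jh)$.
Given $h_1>0$, fix $j>1/h_1$, set $m_1=\lfloor m_2(jh_1-1)\rfloor$, and let $m_2\to\infty$. Then
$P(h)/m_2\to jh(h-h_1)$, which changes sign at $h_1$.

It remains to show that $\alpha>0$ near each positive root of the polynomial $P$ of a fixed word.
Given $n$, define backward in time
\[
  \varrho_n=0,\qquad \varrho_k=\max(\tau_k,\varrho_{k+1}-1).
\]
Then $\varrho_k=0$ exactly when no step in $[k,n)$ reads a time before $k$, and the response
factorizes at every such $k$. Call $[k,k+m)\subset[0,n)$ a \emph{trap} if its delays spell the word
and $\varrho_{k+m}=0$. In that case also $\varrho_k=0$. If $J_n$ is the largest number of disjoint
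traps, it follows that $|G_n|\le(1+h)^n|P(h)|^{J_n}$.

Reveal the delays in reverse order. Then $\varrho$ is an irreducible Markov chain, and
\[
  \E\big[\mu^{-\varrho_k/2}\mid\varrho_{k+1}\big]
  \le\mu^{1/2}\mu^{-\varrho_{k+1}/2}+\E\mu^{-\tau_0/2}.
\]
By this geometric drift condition, its return time to $0$ has an exponential moment
\cite[Chapter 15]{MT}. From state $0$, the next $m$ revealed delays form a trap with a fixed positive
probability, after which the chain is again at $0$. The waiting times between successive disjoint
traps are thus i.i.d.\ with an exponential moment. Chernoff's bound gives $\delta>0$, independent of
$h$, such that $\P(J_n<\delta n)\le e^{-\delta n}$ for large $n$. When $|P(h)|\le1$, we obtain
\[
  \E|G_n|^p\le(1+h)^{pn}\big(e^{-\delta n}+|P(h)|^{p\delta n}\big).
\]
Near a root we have $(1+h)|P(h)|^\delta<1$, and hence $\Lambda(p)<0$ for small $p$. The last claim
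follows from Theorem~\ref{thm:tail} by intersecting finitely many open dense sets.
\end{proof}

\section{Tail index for small step sizes}

\begin{theorem}\label{thm:small}
For every fixed $\mu\in(0,1)$,
\begin{equation}
  \lim_{h\to0}h^2\alpha(h,\mu)=c_*\log\frac1\mu,\qquad
  c_*=\min_{R>1}\frac{(1+R)^2}{2\log R}=6.476\ldots
\end{equation}
\end{theorem}

In particular, Theorem~\ref{thm:tail} applies for all small $\eta$. The minimum is attained at the
root $R=2.093\ldots$ of $2R\log R=R+1$. It corresponds to the event in \eqref{repeat}: the same
iterate is read again and again, until the trajectory has overshot the minimizer by the factor $R$.
The main point is that no other sequence of delays amplifies more cheaply. This is the content of
the following deterministic lemma, in which short delays are not charged.

\begin{lemma}\label{lem:cost}
Let $\hat\tau_k=\tau_k1_{\{\tau_k>h^{-1/2}\}}$ and $W_n=h^2\sum_{k<n}\hat\tau_k$. There are absolute
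constants $C,h_0>0$ such that, for $h<h_0$ and every delay sequence in $\mathcal C_n$,
\begin{align}
  (c_*-Ch^{1/4})\log|G_n|&\le W_n,\label{sharp}\\
  \log|G_n|&\le-h^2n+10W_n.\label{crude}
\end{align}
\end{lemma}

\begin{proof}
\emph{Reduction of \eqref{sharp} to one overshoot.} Set $k_0=n$. As long as $|G_{k_i}|>1$, let
$k_{i+1}$ maximize $-\operatorname{sgn}(G_{k_i})G_k$ over $0\le k\le k_i$. The maximum is positive,
because $G_0=1$ and $G$ cannot increase before it has been negative. Hence $k_{i+1}<k_i$, the
procedure stops, and $\log|G_n|\le\sum_i\log|G_{k_i}/G_{k_{i+1}}|$. It suffices to treat one interval
$[k',k'']=[k_{i+1},k_i]$ whose ratio $R$ exceeds $1$. With $u_k=G_k/G_{k'}$ we have
\[
  u_{k'}=1,\qquad u_{k''}=-R,\qquad u_k\le1\quad\text{for all }k\le k''.
\]
We must show that $W:=h^2\sum_{k'\le k<k''}\hat\tau_k\ge(c_*-Ch^{1/4})\log R$.

\emph{The cost as an integral over levels.} Interpolate $u$ linearly, with $u(hk)=u_k$. During step
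$k$ its slope is $-v_k$, where $v_k=u_{k-\tau_k}\le1$. For $y\in(-R,1]$, let $T(y)\in[hk',hk'')$ be
the last time before $hk''$ at which $u\ge y$. Set $k(y)=\lfloor T(y)/h\rfloor$ and
$v(y)=v_{k(y)}\in(0,1]$. The function $T$ is decreasing, and $T'=-1/v$ except at finitely many
points. In particular, the levels with a given value of $k(y)$ have mass at most $h$ under the
measure $dy/v(y)$. Define
\[
  D(y)=\int_y^{\max(y,v(y))}\frac{dy'}{v(y')} .
\]
Step $k(y)$ reads the value $v(y)$, so it reads a time no later than $T(v(y))$. If $v(y)>y$, this
gives $h\tau_{k(y)}\ge T(y)-T(v(y))-h\ge D(y)-h$. In all cases
$h\hat\tau_{k(y)}\ge(D(y)-2\sqrt h)_+$, and therefore
\begin{equation}\label{level}
  W\ge\int_{-R}^1\frac{(D(y)-2\sqrt h)_+}{v(y)}\,dy .
\end{equation}

\emph{Full speed is optimal.} Put $\chi=1/v-1\ge0$ and
$\lambda=\int_0^1\min(\chi(y),1-y)\,dy\le\frac12$. For $0<y<1$, we have $D\ge(v-y)_+$, so
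\[
  \frac{D(y)}{v(y)}\ge(1-y-\chi(y))_+=:g(y),\qquad\int_0^1g=\frac12-\lambda .
\]
For $y<0$, we have $D(y)\ge|y|+v(y)+\int_0^{v(y)}\chi$, and also
$\lambda\le\int_0^{v(y)}\chi+\frac12(1-v(y))$. Hence
\[
  \frac{D(y)}{v(y)}\ge1+|y|+|y|(1-v(y))+\int_0^{v(y)}\chi
  \ge1+|y|+\min(1,2|y|)\,\lambda=:g(y).
\]
Integration gives
\[
  \int_{-R}^1g=\frac{(1+R)^2}2+\Big(R-\frac54\Big)\lambda
  \ge\max\Big(\frac{15}8,\ c_*\log R\Big).
\]
For $R\ge5/4$ the last step is the definition of $c_*$. For $1<R<5/4$ it uses
$\lambda\le\frac12$ and $c_*\log(5/4)<3/2$.

We now account for the term $2\sqrt h$ in \eqref{level}. For $y\le-h^{1/4}$, we have
$D\ge h^{1/4}$, so the integrand is at least $(1-2h^{1/4})g$. For $y\ge h^{1/4}$, either $D=0$ or
$v\ge h^{1/4}$, so the integrand is at least $g-2h^{1/4}$. On the remaining levels $g\le3$. Since
$\int g\ge15/8$, we conclude that $W\ge(1-Ch^{1/4})\int g$. This proves \eqref{sharp}.

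\emph{Proof of \eqref{crude}.} Now let $v_k=G_{k-\tau_k}$, $v_{-1}=0$, $\rho=e^{-h^2}$, and
\[
  L_k=\max_{0\le j\le k}\rho^{k-j}\max\big(|G_j|,\tfrac12|v_{j-1}|\big),\qquad L_0=1.
\]
We always have $|v_k|\le\rho^{-\tau_k}L_k$, and so $L_{k+1}\le(1+h)\rho^{-\tau_k}L_k$. If
$\tau_k>1/(8h)$, this gives $\log(L_{k+1}/L_k)\le9h^2\tau_k\le-h^2+10h^2\hat\tau_k$. If
$\tau_k\le1/(8h)$, then $\rho^{-\tau_k}\le3/2$, so $\frac12|v_k|\le\frac34L_k$ and
\[
  |G_k-v_k|\le h\sum_{j=k-\tau_k}^{k-1}|v_j|\le3h\tau_kL_k\le\tfrac38L_k .
\]
Thus $|G_{k+1}|=|(1-h)G_k+h(G_k-v_k)|\le(1-\frac58h)L_k$, and $L_{k+1}\le\rho L_k$. Summing over $k$
proves \eqref{crude}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Take $n=\lceil(1+R)/h\rceil$ in \eqref{repeat}. By Lemma~\ref{lem:Lambda}, $\Lambda(p)>0$ as soon as
$p\log R>n\log(1/\eps)+\frac12n^2\log(1/\mu)$. Optimizing over $R$ gives
$\limsup h^2\alpha\le c_*\log(1/\mu)$.

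Conversely, let $p=\beta/h^2$ with $0<\beta<c_*\log(1/\mu)$. Choose $\delta\in(0,1)$ such that
$\beta':=\beta(10\delta+1/c_*)<\log(1/\mu)$. Combine the bounds on $\log|G_n|$ from \eqref{crude} and
\eqref{sharp} with weights $\delta$ and $1-\delta$. For small $h$, this gives
$p\log|G_n|\le-\delta\beta n+\beta'\sum_{k<n}\hat\tau_k$ on $\mathcal C_n$. By independence,
\[
  \Lambda(p)\le-\delta\beta+\log\E e^{\beta'\hat\tau_0}.
\]
Since $\E e^{\beta'\tau_0}<\infty$, the last term tends to $0$ as $h\to0$. Hence $\alpha\ge p$ for
small $h$.
\end{proof}

\section{Tail index for long delays}

Theorem~\ref{thm:small} suggests that the index is of order one when $h^2$ is comparable to
$1-\mu$. Throughout this section we take a sequence of parameters with
\begin{equation}\label{scaling}
  \eps=1-\mu\to0,\qquad h^2/\eps\to\theta\in(0,\infty).
\end{equation}
Constants denoted by $C$ do not depend on $\eps$ or on the initial history.

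\subsection{The amplitude equation}

Consider the scalar recursion $u_{k+1}=u_k-hu_{k-\tau_k}$ with a bounded history. We use the expected
read $m_k$ of \cite{ALY}, together with the second moment of the read:
\[
  m_k=\sum_{l\ge0}\eps\mu^lu_{k-l},\qquad s_k=\sum_{l\ge0}\eps\mu^lu_{k-l}^2 .
\]
Given the past, $\xi_k=m_k-u_{k-\tau_k}$ has mean $0$ and variance $s_k-m_k^2$, and
\[
  u_{k+1}=u_k-hm_k+h\xi_k,\qquad m_{k+1}=\mu m_k+\eps u_{k+1}.
\]
For small $\eps$, the characteristic equation $\zeta^2-(1+\mu-h\eps)\zeta+\mu=0$ has a root
$\zeta=\sqrt\mu e^{i\omega}$, where $4\sqrt\mu\sin^2(\omega/2)=h\eps-(1-\sqrt\mu)^2$. Thus
$\omega\asymp\eps^{3/4}$. Define $z_k=u_k+\eps^{-1}(\zeta-1)m_k$ for all $k\in\mathbb Z$.
Substitution gives, for $k\ge0$,
\begin{equation}\label{z}
  z_{k+1}=\zeta(z_k+h\xi_k).
\end{equation}
The number $\eps^{-1}(\zeta-1)$ has real part $-(1+h)/2$ and imaginary part of order $\eps^{-1/4}$.
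Consequently,
\begin{equation}\label{realpart}
  |m_k|+|u_k-\Re z_k|\le C\eps^{1/4}|z_k| .
\end{equation}
Since $\omega\gg\eps$, the trajectory oscillates many times during a typical delay, and $u_k^2$
averages to $|z_k|^2/2$. In the time $t=\eps k$, this leads to the \emph{amplitude equation} for
$e^{-i\omega k}z_k$ and $s_k$:
\begin{equation}\label{amp}
  dZ_t=-\tfrac12Z_t\,dt+\sqrt{\tfrac\theta2S_t}\,dB_t,\qquad
  dS_t=\big(\tfrac12|Z_t|^2-S_t\big)dt,
\end{equation}
where $B$ is a standard Brownian motion in $\mathbb C=\R^2$.

To control rare reads of large old values, we fix $r\ge4$ and also keep track of
\[
  q_k=\sum_{l\ge0}\eps\mu^l|z_{k-l}|^r,\qquad U_k=(|z_k|^r+q_k)^{1/r},\qquad V_k=|z_k|^2+s_k .
\]
Note that $U_k$ is a norm of the history up to time $k$. For \eqref{amp}, we set
$dQ_t=(|Z_t|^r-Q_t)dt$, $\bar U_t=(|Z_t|^r+Q_t)^{1/r}$ and $\bar V_t=|Z_t|^2+S_t$. The following
lemma is proved in Appendix A.

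\begin{lemma}\label{lem:limit}
For small $\eps$ and every bounded history, $\E U_k^r\le e^{C\eps k}U_0^r$. Suppose that the
histories, which may depend on $\eps$, satisfy $(z_0,s_0,q_0)\to(Z_0,S_0,Q_0)$. Then
$(e^{-i\omega k}z_k,s_k,q_k)$ with $k=\lfloor t/\eps\rfloor$ converges in law to $(Z_t,S_t,Q_t)$,
locally uniformly in $t$.
\end{lemma}

Equation \eqref{amp} decouples. With $\kappa=\sqrt{\theta/8}$ and $w_t=Z_t/\sqrt{4\kappa S_t}$,
It\^o's formula gives
\begin{equation}\label{w}
  dw_t=-\kappa|w_t|^2w_t\,dt+\sqrt\kappa\,dB_t,\qquad d\log S_t=(2\kappa|w_t|^2-1)\,dt .
\end{equation}
If $(Z_0,S_0)\ne0$, then $S_t>0$ for all $t>0$, so this change of variables is valid. The
nondegenerate diffusion $w$ is ergodic and converges in total variation to the density proportional
to $e^{-|w|^4/2}$. Under this density $|w|^2$ is half-normal, with mean $\sqrt{2/\pi}$. Hence
\begin{equation}\label{lyap}
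  \lim_{t\to\infty}\frac1t\log S_t=\sqrt{\frac\theta\pi}-1\qquad\text{almost surely.}
\end{equation}

The moments are governed by the operator
\[
  H_p=-\Delta+|w|^6-(2p+4)|w|^2\qquad\text{on }L^2(\R^2).
\]
Let $-\mathcal E(p)$ be its lowest eigenvalue, and put
\begin{equation}
  \Theta(p)=\frac{8p^2}{\mathcal E(p)^2},\qquad\Lambda_*(p)=\frac{\kappa\,\mathcal E(p)-p}2 .
\end{equation}
The next lemma is proved in Appendix B.

\begin{lemma}\label{lem:amp}
The function $\Theta$ is a continuous decreasing bijection from $(0,\infty)$ onto $(0,\pi)$, and
$\Lambda_*(p)$ has the sign of $\theta-\Theta(p)$. Moreover,
\[
  \Theta(2)=2,\qquad\Theta(4)=\tfrac43,\qquad\Theta(6)=\tfrac23(10-\sqrt{73}),\qquad
  \Theta(p)\sim\frac{27}{4p}\quad(p\to\infty).
\]
For $0<p<r$, all initial points and all integers $T\ge1$,
\begin{gather}
  C^{-1}e^{\Lambda_*(p)T}\bar V_0^{p/2}\le\E\bar V_T^{p/2}\le Ce^{\Lambda_*(p)T}\bar V_0^{p/2},
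  \label{Vmom}\\
  \E\bar U_T^p\le e^{-pT/r}\bar U_0^p+C\bar V_0^{p/2}\sum_{j=0}^Te^{-p(T-j)/r}e^{\Lambda_*(p)j},
  \label{Umom}
\end{gather}
where $C$ depends only on $p$, $r$ and $\theta$.
\end{lemma}

\subsection{The limiting index and the threshold $\pi$}

\begin{theorem}\label{thm:long}
Under \eqref{scaling},
\begin{equation}
  \alpha(h,\mu)\longrightarrow
  \begin{cases}\Theta^{-1}(\theta)&\text{if }\theta<\pi,\\ 0&\text{if }\theta\ge\pi.\end{cases}
\end{equation}
\end{theorem}

The index is defined through an infinite time horizon, while Lemma~\ref{lem:limit} covers only
$O(1/\eps)$ steps. We bridge the two by estimates over a single block that hold uniformly in the
initial history and can therefore be iterated.

\begin{proof}
Fix $p>0$ and $r>\max(p,4)$. It suffices to show that, if $\Lambda_*(p)\ne0$, then $\Lambda(p)$ has
the same sign for small $\eps$.

Suppose first that $\Lambda_*(p)<0$. By \eqref{realpart} and Jensen's inequality, every history
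satisfies $V_0\le C_1U_0^2$ for a constant $C_1$. By \eqref{Umom}, there is $T$ such that
$\E\bar U_T^p\le\frac12$ whenever $\bar U_0=1$ and $\bar V_0\le C_1$. With
$n=\lfloor T/\eps\rfloor$, we claim that for small $\eps$
\begin{equation}\label{contract}
  \E U_n^p\le\tfrac34U_0^p\qquad\text{for every bounded history.}
\end{equation}
If not, take counterexamples along a subsequence and normalize them by $U_0=1$. Along a further
subsequence, $(z_0,s_0,q_0)$ converges. Lemma~\ref{lem:limit} gives convergence in law and, since
$r>p$, uniform integrability. So $\E U_n^p\to\E\bar U_T^p\le\frac12$, a contradiction. Iterating
\eqref{contract} for the impulse response gives $\Lambda(p)<0$.

Suppose next that $\Lambda_*(p)>0$. Call a history \emph{good} if $U_0^2<KV_0$. For an initial point
with $\bar V_0=1$ and $\bar U_0^2\le K$, \eqref{Umom} gives
\[
  \E\big[\bar V_T^{p/2};\ \bar U_T^2\ge K\bar V_T\big]\le K^{-p/2}\,\E\bar U_T^p
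  \le1+CK^{-p/2}e^{\Lambda_*(p)T}.
\]
Compare this with the lower bound in \eqref{Vmom}. Choosing first $K\ge2$ and then $T$ large, we get
$\E[\bar V_T^{p/2};\bar U_T^2<K\bar V_T]\ge3$ for all such initial points. The function inside this
expectation is nonnegative and lower semicontinuous. The same subsequence argument, now with
$V_0=1$ and the portmanteau theorem, shows that for small $\eps$ and $n=\lfloor T/\eps\rfloor$,
\[
  \E\big[V_n^{p/2};\ U_n^2<KV_n\big]\ge2V_0^{p/2}\qquad\text{for every good history.}
\]
On the event in this expectation the history at time $n$ is again good, so the bound can be iterated.
The history of the impulse response has $(z_0,s_0,q_0)\to(1,0,0)$ and is good for small $\eps$. Hence
it satisfies $\E V_{jn}^{p/2}\ge2^jV_0^{p/2}$ for all $j$. For fixed $\eps$, $V_k$ is at most a
constant times $\max_{l\le k}G_l^2$. Thus $\sum_{l\le k}\E|G_l|^p$ grows exponentially, and
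$\Lambda(p)>0$.
\end{proof}

By Proposition~\ref{prop:dense}, the vanishing limit in Theorem~\ref{thm:long} cannot be improved to
the nonexistence of a stationary law for all step sizes beyond the threshold. What changes at
$\theta=\pi$ is tightness.

\begin{theorem}\label{thm:pi}
Fix a problem with additive noise, and assume \eqref{scaling} with $h=\eta\|A\|$.
\begin{itemize}
\item[(i)] If $\theta<\pi$, then $x_k$ converges in law to $x_\infty$ for small $\eps$, and
$\alpha_A\to\Theta^{-1}(\theta)$. For every $0<p<\Theta^{-1}(\theta)$,
\[
  \limsup_{\eps\to0}\E|x_\infty|^p<\infty .
\]
\item[(ii)] If $\theta>\pi$, then for every $K>0$,
\[
  \lim_{\eps\to0}\ \limsup_{k\to\infty}\P(|x_k|\le K)=0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Translating $x$, we may assume that $\sum_ib_i=0$. For a unit eigenvector $\nu$ of $A$ with
eigenvalue $a$, the coordinate $u_k=\nu\cdot x_k$ satisfies
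\begin{equation}\label{forced}
  u_{k+1}=u_k-\eta a\,u_{k-\tau_k}+\eta\,\nu\cdot b_{\gamma_k}.
\end{equation}
Here $\eta a$ satisfies \eqref{scaling} with the limit $\theta a^2/\|A\|^2\le\theta$.

(i) The first two claims follow from Theorems~\ref{thm:tail} and \ref{thm:long}. Over a block of
$n=\lfloor T/\eps\rfloor$ steps, split the solution of \eqref{forced} into the unforced solution with
the given history and the forced solution with zero history. The first satisfies \eqref{contract}.
For the second, the forcing adds a bounded centered term to $\xi_k$, and $\E U_n^r\le C$ by
\eqref{onestep} in Appendix A. Since $U$ is a norm and $(s+t)^p\le\frac76s^p+Ct^p$ for $s,t\ge0$, the
full solution satisfies $\E U_n^p\le\frac78U_0^p+C$. Iteration gives $\limsup_j\E U_{jn}^p\le8C$. By
\eqref{realpart} and Fatou's lemma, $\E|\nu\cdot x_\infty|^p$ is bounded uniformly in small $\eps$.
Sum over an eigenbasis.

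(ii) By Assumption~\ref{a2}, we can choose $\nu$ with $a=\|A\|$ such that the numbers $\nu\cdot b_i$
are not all equal. Fix $K',\delta>0$, and start \eqref{amp} from $(1,0)$. By \eqref{lyap},
$S_t\to\infty$, while $w_t$ converges in total variation to a rotation-invariant density. So there is
$T$ such that
\[
  \P\big(|\Re(e^{i\varphi}Z_t)|\le K'\big)\le\delta\qquad\text{for all }t\ge T,\ \varphi\in\R .
\]
It follows that, for small $\eps$, $\P(|G_n|\le K')\le2\delta$ for every integer $n$ in the window
$[T/\eps,(T+1)/\eps]$. Otherwise, take counterexamples along which $\eps n$ and $e^{i\omega n}$
converge, and apply Lemma~\ref{lem:limit} and \eqref{realpart}. Now let $k>(T+1)/\eps$. By Markov's
inequality, with probability at least $1-4\delta$, we have $|G(k,k-n)|>K'$ for at least half of the
$n$ in the window.

Condition on delays for which this occurs. By \eqref{super}, $u_k$ is a constant plus the sum of the
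independent variables $X_j=\eta G(k,j)\,\nu\cdot b_{\gamma_{j-1}}$. Write
$\mathcal Q(X,\lambda)=\sup_y\P(y\le X\le y+\lambda)$. The Kolmogorov--Rogozin inequality
\cite{Esseen} states that, for independent $X_j$ and $0<\lambda\le L$,
\[
  \mathcal Q\Big(\sum_jX_j,L\Big)
  \le\frac{CL}\lambda\Big(\sum_j\big(1-\mathcal Q(X_j,\lambda)\big)\Big)^{-1/2},
\]
with an absolute constant $C$. Take $L=2K$ and $\lambda=c\eta K'$, where
$0<c<\max_i\nu\cdot b_i-\min_i\nu\cdot b_i$. For small $\eps$, we have $\lambda\le L$, and at least
$1/(3\eps)$ of the terms $1-\mathcal Q(X_j,\lambda)$ are at least $1/N$. Since
$\eta\asymp\sqrt\eps$, we obtain $\P(|x_k|\le K)\le4\delta+CK/K'$ for all $k>(T+1)/\eps$. As
$\delta$ and $K'$ were arbitrary, the claim follows.
\end{proof}

Three remarks help to read these results. (i) Under \eqref{scaling}, the mean of \eqref{z} decays at
the rate $|\zeta|=\sqrt\mu$ for every $\theta$. The transition is therefore invisible to the expected
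iterate, to the matched momentum method, and to the SME with constant noise. (ii) The constants in
the two regimes are close but different: $\alpha h^2/\log(1/\mu)$ tends to $6.476\ldots$ in
Theorem~\ref{thm:small}, while $\theta\,\Theta^{-1}(\theta)\to6.75$ as $\theta\to0$. (iii) The
one-dimensional quadratic experiments in \cite{ALY} have $h^2/(1-\mu)<0.014$. Both asymptotic
formulas then suggest an index of several hundred or more, which is consistent with the constant-noise
approximation working well there.

\section{Conclusion}

Independent geometric staleness turns bounded gradient noise into power-law fluctuations. We have
found the sharp asymptotics of the tail index for small step sizes and for long delays. In the second
regime, with additive noise, the variance is lost at $\eta\|A\|\sim\sqrt{2(1-\mu)}$, and tightness is
lost at $\eta\|A\|\sim\sqrt{\pi(1-\mu)}$.

Some questions remain. Beyond the threshold, stationary laws still exist for a dense set of step
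sizes. We expect that this set has vanishing relative measure as $\mu\to1$, but we have not proved
it. We have also not determined the crossover between the two regimes. Finally, our proofs use the
independence of the delays, and do not cover the dependent delays generated by a fixed pool of
workers.

\section*{Appendix A: convergence to the amplitude equation}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

This appendix proves Lemma~\ref{lem:limit}.

\paragraph{Well-posedness.}
In \eqref{amp},
\[
  \sqrt{S_t}=\Big(e^{-t}S_0+\frac12\int_0^te^{-(t-s)}|Z_s|^2ds\Big)^{1/2}
\]
is a Lipschitz functional of the path $Z|_{[0,t]}$ in the supremum norm. So \eqref{amp} has a unique
solution, pathwise and in law, even when $S_0=0$. The usual moment estimates for Lipschitz
coefficients, together with homogeneity, give
\begin{equation}\label{supmom}
  \E\sup_{t\le T}\bar V_t^{p/2}\le C_{p,T}\,\bar V_0^{p/2}\qquad\text{for all }p,T>0.
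\end{equation}

\paragraph{Moment bound.}
Let $\E_k$ denote the expectation given the history up to time $k$. By \eqref{realpart},
$\E_k|\xi_k|^r\le Cq_k$. For complex $z$ and $y$,
\[
  |z+y|^r\le|z|^r+r|z|^{r-2}\Re(\bar zy)+C\big(|z|^{r-2}|y|^2+|y|^r\big).
\]
Apply this to \eqref{z}. The linear term has conditional mean zero, $h^2\le C\eps$, and
$q_{k+1}=\mu q_k+\eps|z_{k+1}|^r$. By Young's inequality,
\begin{equation}\label{onestep}
  \E_kU_{k+1}^r\le(1+C\eps)U_k^r+C\eps\,\E_k|\xi_k|^r .
\end{equation}
This gives $\E U_k^r\le e^{C\eps k}U_0^r$. If a bounded centered forcing is added to $\xi_k$, then
\eqref{onestep} still holds, now with $\E_k|\xi_k|^r\le C(q_k+1)$.

\paragraph{Tightness.}
The sequence $Z^\eps_k=e^{-i\omega k}z_k$ satisfies
\[
  Z^\eps_k=z_0-(1-\sqrt\mu)\sum_{j<k}Z^\eps_j+M^\eps_k,\qquad
  M^\eps_k=\sqrt\mu\,h\sum_{j<k}e^{-i\omega j}\xi_j ,
\]
where the sums start at $j=0$. The moment bound and Burkholder's inequality give
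$\E|Z^\eps_k-Z^\eps_j|^4\le C_T\,\eps^2(k-j)^2$ for $j,k\le T/\eps$. By Kolmogorov's criterion, the
linear interpolations in the time $t=\eps k$ are tight. Pass to a subsequence that converges in law.
By Skorokhod's representation, we may assume that it converges locally uniformly, almost surely, to a
continuous process $Z$.

\paragraph{Identification of the limit.}
Suppose that $F^\eps\to F$ locally uniformly, with $F$ continuous. Then
\begin{equation}\label{avg}
  \eps\sum_{0\le j\le t/\eps}e^{\pm2i\omega j}F^\eps(\eps j)\longrightarrow0
  \qquad\text{locally uniformly in }t.
\end{equation}
Indeed, the partial sums of $\eps e^{\pm2i\omega j}$ are $O(\eps/\omega)=o(1)$, and on a compact
interval $F$ is a uniform limit of step functions. By \eqref{realpart},
\[
  u_j^2=\tfrac12|Z^\eps_j|^2+\tfrac12\Re\big(e^{2i\omega j}(Z^\eps_j)^2\big)
  +O(\eps^{1/4})|Z_j^\eps|^2 .
\]
Insert this into $s_k=\mu^ks_0+\sum_{j=1}^k\eps\mu^{k-j}u_j^2$ and use \eqref{avg}. We find that
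$s_{\lfloor t/\eps\rfloor}$ converges locally uniformly to the solution $S$ of the second equation in
\eqref{amp}. The analogous formula for $q_k$ gives $q_{\lfloor t/\eps\rfloor}\to Q_t$.

Finally, $M^\eps_k$ and
\[
  |M^\eps_k|^2-\mu h^2\sum_{j<k}(s_j-m_j^2),\qquad
  (M^\eps_k)^2-\mu h^2\sum_{j<k}e^{-2i\omega j}(s_j-m_j^2)
\]
are martingales, bounded in $L^2$ for $k\le T/\eps$. Their limits are therefore martingales. By
\eqref{realpart} and \eqref{avg}, these limits are $M_t=Z_t-Z_0+\frac12\int_0^tZ_s\,ds$,
$|M_t|^2-\theta\int_0^tS_s\,ds$ and $M_t^2$. So the real and imaginary parts of $M$ are orthogonal,
and each has quadratic variation $\frac\theta2\int_0^tS_s\,ds$. Thus $(Z,S)$ is a weak solution of
\eqref{amp}, and uniqueness in law completes the proof. \qed

\section*{Appendix B: moments of the amplitude equation}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

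This appendix proves Lemma~\ref{lem:amp}. We use the following standard facts about Schr\"odinger
operators with a confining polynomial potential \cite[Chapters XII--XIII]{RS}. The lowest eigenvalue
of $H_p$ is simple and depends analytically on $p\in\R$. Its eigenfunction $\psi_p$ is smooth,
positive and tends to zero at infinity. No other eigenvalue has a positive eigenfunction.

For a smooth function $\phi$, direct differentiation gives
\begin{equation}\label{conj}
  -e^{|w|^4/4}H_p\big(e^{-|w|^4/4}\phi\big)=\Delta\phi-2|w|^2w\cdot\nabla\phi+2p|w|^2\phi .
\end{equation}
On functions of $y=|w|^2$, the right-hand side equals $4\mathcal K\phi$, where
\begin{equation}\label{K}
  \mathcal K=y\partial_y^2+(1-y^2)\partial_y+\tfrac p2y,\qquad
  \mathcal Ky^j=j^2y^{j-1}+\big(\tfrac p2-j\big)y^{j+1}\quad(j\in\R).
\end{equation}

\paragraph{The function $\Theta$.}
For $p=0$, the ground state is $e^{-|w|^4/4}$, so $\mathcal E(0)=0$. First-order perturbation theory
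gives
\[
  \mathcal E'(0)=\frac{2\int|w|^2e^{-|w|^4/2}\,dw}{\int e^{-|w|^4/2}\,dw}=2\sqrt{2/\pi}.
\]
By the Rayleigh principle, $\mathcal E$ is a supremum of affine functions of $p$. It is strictly
convex, because two different operators $H_p$ cannot share a ground state. Hence $\mathcal E(p)/p$ is
positive and strictly increasing. It follows that $\Theta$ is strictly decreasing, that
$\Theta(0+)=\pi$, and that $\Lambda_*(p)=\frac p2\big(\sqrt{\theta/\Theta(p)}-1\big)$.

Next, $\mathcal E(p)\le\max_{y\ge0}\big((2p+4)y-y^3\big)$. A test function supported on an annulus of
width one around the maximizing circle attains this bound up to $O(p)$. So
$\mathcal E(p)\sim2(2p/3)^{3/2}$ and $\Theta(p)\sim27/(4p)$.

If $p/2$ is an integer, \eqref{K} shows that $\mathcal K$ acts on the polynomials of degree at most
$p/2$ by a nonnegative irreducible tridiagonal matrix. Its Perron eigenvector is a polynomial with
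positive coefficients, and so gives the ground state. For $p=2,4,6$, the characteristic polynomials
are $\lambda^2-1$, $\lambda^3-6\lambda$ and $\lambda^4-20\lambda^2+27$. Thus $(\mathcal E(p)/4)^2$
equals $1$, $6$ and $10+\sqrt{73}$, which gives the stated values of $\Theta$.

\paragraph{Growth of the eigenfunction.}
Let $\psi_\pm=e^{-y^2/4}(y^{p/2}\pm y^{(p-1)/2})$. By \eqref{K},
\[
  \big(\mathcal K-\tfrac14\mathcal E(p)\big)\big(y^{p/2}\pm y^{(p-1)/2}\big)
  =\pm\tfrac12y^{(p+1)/2}+O(y^{p/2}).
\]
Outside a large disc, we therefore have
$(H_p+\mathcal E(p))\psi_+\le0\le(H_p+\mathcal E(p))\psi_-$. There the functions $\psi_\pm$ and the
potential of $H_p+\mathcal E(p)$ are positive, and $\psi_\pm$ and $\psi_p$ vanish at infinity. The
maximum principle gives $C^{-1}\psi_+\le\psi_p\le C\psi_-$ outside the disc. Consequently,
\[
  \phi_p(w):=e^{|w|^4/4}\psi_p(w)\asymp(1+|w|^2)^{p/2}\qquad\text{on }\R^2 .
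\]

\paragraph{Moment estimates.}
Suppose that $S_0>0$. By \eqref{w}, \eqref{conj} and It\^o's formula,
$e^{-\Lambda_*(p)t}S_t^{p/2}\phi_p(w_t)$ is a local martingale. Since
$S_t^{p/2}\phi_p(w_t)\asymp\bar V_t^{p/2}$, it is a true martingale by \eqref{supmom}. This proves
\eqref{Vmom}, for all real $T\ge0$. If $S_0=0$ and $Z_0\ne0$, apply the result from a time $t_0>0$ and
let $t_0\to0$. If $Z_0=0$ and $S_0=0$, then $(Z,S)$ vanishes identically.

For \eqref{Umom}, the equation for $Q$ gives
\[
  Q_T\le e^{-T}Q_0+\sum_{j=0}^{T-1}e^{-(T-j-1)}\sup_{j\le t\le j+1}|Z_t|^r .
\]
Add $|Z_T|^r$, raise to the power $p/r<1$, and use subadditivity. By the Markov property,
\eqref{supmom} and \eqref{Vmom},
$\E\sup_{j\le t\le j+1}|Z_t|^p\le Ce^{\Lambda_*(p)j}\bar V_0^{p/2}$, and \eqref{Umom} follows. \qed

\end{document}
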